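\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Dimension growth rate of a given distribution]{Convex sets, Gaussian polynomials and the dimension growth rate of a given distribution in the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known optimal dimension growth rates in the Central Limit Theorem (CLT) over convex sets are worst case rates. We study the growth rate allowed by a given distribution. Let $T_n$ be the normalized sum of $n$ iid isotropic vectors in $\R^d$. Assume either that $d=o(n)$ and the vectors have norm $O(\sqrt n)$, or that $d$ grows polynomially and their Poincar\'e constant is at most $n^{1-\eps}$. We prove that the CLT over convex sets can hold only if the cumulant tensors of $T_n$, from order three up to an explicit order, tend to zero in Hilbert--Schmidt norm. If the vectors also have a bounded Fisher information matrix, this condition is sufficient, and the CLT over convex sets is equivalent to the CLT in total variation. A lattice example shows that sufficiency can fail without smoothness. The main step is a dimension-free theorem on Gaussian space: every $g$ with $\E\|\nabla g\|^2\le1$ is within $\eta$ in $L^2$ of a difference of two convex functions whose Lipschitz constants depend only on $\eta$. In particular, in every dimension, each polynomial of degree $k$ and unit $L^2$ norm has integral at least $c_k>0$ in absolute value over some convex set.
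\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When the dimension grows with the sample size, the validity of the Central Limit Theorem (CLT) depends on the collection of sets over which it is required, and on the distribution of the summands. The role of the sets is now well understood in the worst case over distributions. In dimension one, however, the Lindeberg--Feller theorem does more than describe a worst case: it decides, under a negligibility assumption, whether a given array satisfies the CLT. The corresponding question in high dimensions is
\begin{center}
``\textit{For a given distribution of the summands, how fast can $d$ grow with $n$\\ before the CLT over convex sets fails?}''
\end{center}

Let $X_1,\dots,X_n$ be iid random vectors in $\R^d$ with mean zero and covariance $I_d$. Both $d$ and the law of $X_1$ may depend on $n$. Put $T_n=n^{-1/2}\sum_iX_i$, let $Z$ be an independent vector with the standard Gaussian law $\gamma$, and define
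\[
\rho_{n,\A}=\sup_{A\in\A}\big|\PP(T_n\in A)-\PP(Z\in A)\big|.
\]
Two collections will concern us:
\begin{enumerate}[label=(\roman*)]
\item $\A^{con}$, the Borel convex sets;
\item $\A^{all}$, all Borel sets, for which $\rho_{n,\A}$ is the total variation distance $d_{TV}$.
\end{enumerate}

Bentkus \cite{Ben} proved $\rho_{n,\A^{con}}\le Cd^{1/4}\E\|X_1\|^3/\sqrt n$. Fang and Koike \cite{FK} showed that, under bounded coordinate fourth moments, $d=o(n^{2/5})$ is sufficient up to a logarithm. Choudhury and Das \cite{CD} turned to necessity. They constructed a law with such moments for which $d=o(\sqrt n)$ is necessary already over half spaces and balls. They also used the random polytopes of Nazarov and Bentkus to get lower bounds over convex sets when the fourth moments grow with $d$. Ling \cite{Ling} and Zhilova \cite{Zh} have since removed the factor $d^{1/4}$. In particular, \cite{Zh} proves $\rho_{n,\A^{con}}\le C(\E\|X_1\|^4/n)^{1/2}$. Thus $d=o(\sqrt n)$ is the worst case rate under bounded coordinate fourth moments, and the exponent $2/5$ conjectured in \cite{CD} is not the right one.

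The lower bounds in \cite{CD,FK,Zh} concern specially constructed laws, with a convex set made to fit each of them. To treat a given law one has to turn an arbitrary deviation from Gaussianity into a convex set. The Edgeworth expansion describes the deviation by a Hermite polynomial, but the sublevel sets of this polynomial are not convex. Adding a multiple of $\|x\|^2$ to restore convexity can cost a power of $d$.

In this paper we show that no loss in the dimension is needed. Our results are the following.
\begin{enumerate}[label=(\alph*)]
\item Every function in the unit ball of the Gaussian Sobolev space is close in $L^2(\gamma)$ to a difference of convex Lipschitz functions, with bounds independent of $d$ (Theorem \ref{thm:dc}).
\item For every polynomial $p$ of degree at most $k$ there is a convex set $A$ with $|\int_Ap\,d\gamma|\ge c_k\|p\|_{L^2(\gamma)}$, where $c_k>0$ does not depend on $d$ (Theorem \ref{thm:poly}). Also, for arbitrary laws with bounded Fisher information relative to $\gamma$, Gaussian approximation over convex sets is equivalent to approximation in total variation (Theorem \ref{thm:fisher}).
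\item Let $\kappa_k$ be the $k$th cumulant tensor of $X_1$. Assume either that $d=o(n)$ and $\|X_1\|^2=O(n)$, in which case put $m=4$, or that $dC_P^m=o(n^{m-1})$ for some fixed $m\ge3$, where $C_P$ is the Poincar\'e constant of $X_1$. Then $\rho_{n,\A^{con}}\to0$ forces
\begin{equation}\label{eq:crit}
\|\kappa_k\|_{HS}^2=o(n^{k-2}),\qquad 3\le k\le m.
\end{equation}
If the Fisher information matrix of $X_1$ is bounded, then \eqref{eq:crit}, $\rho_{n,\A^{con}}\to0$ and $\rho_{n,\A^{all}}\to0$ are equivalent (Theorem \ref{thm:clt}).
\item Without smoothness, \eqref{eq:crit} is not sufficient (Theorem \ref{thm:lattice}).
\end{enumerate}
The second alternative in (c) covers all isotropic log-concave laws in any polynomial dimension, since for them $C_P\le C\log(ed)$ by Klartag \cite{Kl}. So (c) gives the exact growth rate of each smooth law in these classes, including laws for which it lies far beyond $\sqrt n$.

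Differences of convex functions are classical \cite{Har}, but we know of no earlier dimension-free result like (a) or (b). The opposite question to (b), whether a given convex set has weight on polynomials of low degree, was studied by De and Servedio \cite{DS}, with bounds that depend on $d$.

Sections \ref{sec:fun} and \ref{sec:sets} treat convex functions and convex sets. Section \ref{sec:sums} contains the results on sums, and Section \ref{sec:lat} the lattice example. Section \ref{sec:dis} discusses what remains open.

Throughout, $\|\cdot\|$ and $\ip\cdot\cdot$ are the Euclidean (Hilbert--Schmidt) norm and inner product of vectors and tensors, and $\|F\|_2=(\E\|F\|^2)^{1/2}$. The Hermite tensors $H_k$ are defined by $e^{\ip ax-\|a\|^2/2}=\sum_k\ip{a^{\otimes k}}{H_k(x)}/k!$. We write $\N=-\Delta+\ip x\nabla$ and $P_t=e^{-t\N}$. The operator $P_t$ preserves convexity and does not increase Lipschitz constants. We use the following standard facts \cite{Jan}. One has $\|\ip T{H_k}\|_2^2\le k!\|T\|^2$, with equality for symmetric $T$. The operator $\N$ acts as multiplication by $k$ on the $k$th chaos. A vector-valued polynomial $F$ of degree at most $k$ satisfies $\E\|F\|^4\le9^k\|F\|_2^4$. No constant depends on a dimension.

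\section{Convex functions}\label{sec:fun}

In this section all variables are standard Gaussian. We prove the following theorem.

\begin{theorem}\label{thm:dc}
For every $\eta>0$ there is $L(\eta)<\infty$ with the following property. For every $d$ and every $g$ in the Sobolev space $W^{1,2}(\R^d,\gamma)$ with $\|\nabla g\|_2\le1$, there are convex $L(\eta)$-Lipschitz functions $f_+,f_-$ such that $\|g-(f_+-f_-)\|_2\le\eta$.
\end{theorem}

The part of $g$ in the chaoses of order greater than $k$ has norm at most $k^{-1/2}$. Hence it is enough to prove, for every $k$, the statement
\begin{quote}
$D(k)$: for every $\eta>0$ there is $L(k,\eta)$ such that every polynomial $p$ of degree at most $k$ with $\|p\|_2\le1$, in any dimension, is within $\eta$ in $L^2$ of a difference of two convex $L(k,\eta)$-Lipschitz functions.
\end{quote}

We argue by induction. The polynomial is first replaced by $\ip z{F(y)}$, where $F$ has degree $k-1$ and $z$ is independent of $y$. We then construct a piecewise affine convex function whose slope in $z$, on each cell, is proportional to the average of $F$ over that cell. The induction hypothesis is used to make $F$ almost constant on the cells. Decompositions of $\gamma$ into strongly log-concave pieces by transport duality also appear, for a different purpose, in the work of Hua, Song and Tudose \cite{HST}.

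We need one fact on optimal transport. For a compactly supported law $\nu$, let $h_\nu$ be the Brenier potential from $\gamma$ to $\nu$ \cite{Bre}. It is the convex function, unique up to a constant, whose gradient maps $\gamma$ to $\nu$. H\"older stability of such potentials, with constants depending on the dimension, is known for other source measures; see \cite{DM}. We need a dimension-free bound, and derive it from Kolesnikov's strengthening \cite{Ko} of Talagrand's transport inequality. Below, $W_2$ is the quadratic Wasserstein distance.

\begin{proposition}\label{prop:stab}
For compactly supported laws $\nu_0,\nu_1$ on $\R^d$, we have $\Var_\gamma(h_{\nu_1}-h_{\nu_0})\le W_2(\nu_0,\nu_1)^2$.
\end{proposition}

\begin{proof}
Let $\mu$ have a bounded density with respect to $\gamma$, and let $H(\mu)$ be its relative entropy. Let $\nu$ have a bounded Lebesgue density and a finite second moment. Denote by $S^\mu,S^\gamma$ the Brenier maps from $\nu$ to $\mu$ and to $\gamma$, and by $\mu_t$ the image of $\nu$ under $(1-t)S^\gamma+tS^\mu$. Relative entropy is $1$-convex along such generalized geodesics \cite[Propositions 9.3.2 and 9.3.9]{AGS}, that is,
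\[
0\le H(\mu_t)\le tH(\mu)-\tfrac12t(1-t)\int\|S^\mu-S^\gamma\|^2d\nu .
\]
Dividing by $t$ and letting $t\to0$ gives
\begin{equation}\label{eq:kol}
\int\|S^\mu-S^\gamma\|^2d\nu\le2H(\mu).
\end{equation}

Let $\Gamma(\mu,\nu)$ be the maximum of $\E\ip XV$ over couplings of $X\sim\mu$ and $V\sim\nu$. Take an optimal coupling $(V_0,V_1)$ of $\nu_0$ and $\nu_1$. For $\sigma>0$ put $Y_t=(1-t)V_0+tV_1+\sigma Z$, with $Z$ independent. Let $S_t^\mu$ be the Brenier map from the law of $Y_t$ to $\mu$, and let $a_\mu(t)=\E\ip{S_t^\mu(Y_t)}{Y_t}$ be the corresponding value of $\Gamma$. For all $s$ and $t$,
\[
a_\mu(s)\ge\E\ip{S^\mu_t(Y_t)}{Y_s}=a_\mu(t)+(s-t)\,\E\ip{S_t^\mu(Y_t)}{V_1-V_0}.
\]
So $a_\mu$ is convex, and the last expectation is its derivative for almost every $t$. By \eqref{eq:kol}, $|a_\mu'-a_\gamma'|\le\sqrt{2H(\mu)}\,W_2(\nu_0,\nu_1)$. Put $\Delta_\mu(\nu)=\Gamma(\mu,\nu)-\Gamma(\gamma,\nu)$. Integrating over $[0,1]$ and letting $\sigma\to0$, we get
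\begin{equation}\label{eq:lipG}
|\Delta_\mu(\nu_1)-\Delta_\mu(\nu_0)|\le\sqrt{2H(\mu)}\;W_2(\nu_0,\nu_1).
\end{equation}

Now take $\mu=(1+sg)\gamma$, where $g$ is bounded with mean zero and $s>0$ is small. Then $2H(\mu)=s^2\|g\|_2^2+O(s^3)$. For compactly supported $\nu$, let $h_s$ be the Brenier potential from this $\mu$ to $\nu$, with $h_s(0)=0$. Kantorovich duality says that $\Gamma(\mu,\nu)\le\int h\,d\mu+\int h^*d\nu$ for every convex $h$, with equality for the Brenier potential. Hence
\[
s\int gh_s\,d\gamma\le\Delta_\mu(\nu)\le s\int gh_\nu\,d\gamma .
\]
The $h_s$ are uniformly Lipschitz. The gradient of any limit point as $s\to0$ maps $\gamma$ to $\nu$, so $h_s\to h_\nu-h_\nu(0)$ locally uniformly. Therefore $\Delta_\mu(\nu)/s\to\int gh_\nu\,d\gamma$. By \eqref{eq:lipG}, $|\int g(h_{\nu_1}-h_{\nu_0})\,d\gamma|\le\|g\|_2W_2(\nu_0,\nu_1)$. Taking the supremum over $g$ completes the proof.
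\end{proof}

The first lemma constructs the cells.

\begin{lemma}\label{lem:cells}
Let $f$ be convex and $L$-Lipschitz on $\R^D$, with $\|\N f\|_2\le L$. Let $F:\R^D\to\R^d$ be Borel with $\|F\|\le1$, and let $0<\eps<1$. There are a convex $(L+1)$-Lipschitz function $q(u,z)$ on $\R^D\times\R^d$ and a finite partition of this space, up to a null set, into convex cells on which $q$ is affine, such that
\[
\nabla_zq=\eps\,\E[F(u)\mid\omega]\qquad\text{and}\qquad\|\nabla_uq-\nabla f\|_2^2\le5L\eps .
\]
Here $\omega$ denotes the cell that contains $(u,z)$.
\end{lemma}

\begin{proof}
Choose a simple function $v(u)$ with $\|v\|\le L$ and $\|v-\nabla f\|_2\le\eps$. Let its distinct values $v_1,\dots,v_N$ have probabilities $\pi_1,\dots,\pi_N>0$. For $b=(b_1,\dots,b_N)$, with each $b_i$ in the closed unit ball of $\R^d$, let $q_b$ be the mean zero Brenier potential from $\gamma$ to $\sum_i\pi_i\delta_{(v_i,\eps b_i)}$. It is a maximum of $N$ affine functions. The cell $C_i(b)$ on which $\nabla_uq_b=v_i$ is convex and has measure $\pi_i$.

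Suppose $b'\to b$. By Proposition \ref{prop:stab}, $q_{b'}\to q_b$ in $L^2$, and hence locally uniformly. By convexity the gradients converge almost everywhere. Since the $v_i$ are distinct, so do the indicators of the cells. Thus the map $b\mapsto(\E[F\mid C_i(b)])_{i\le N}$ is continuous, and Brouwer's theorem gives a fixed point $b$. The function $q=q_b$ satisfies the first assertion.

As a function of $(u,z)$, $f$ is the Brenier potential to the law of $(\nabla f,0)$. This law is within $\sqrt2\,\eps$ in $W_2$ of the law of $\nabla q$. So $\Var(q-f)\le2\eps^2$ by Proposition \ref{prop:stab}. Since $\nabla_uq$ has the law of $v$, integration by parts gives
\[
\|\nabla_uq-\nabla f\|_2^2=\|v\|_2^2-\|\nabla f\|_2^2+2\,\E[(f-q)\,\N f]\le2L\eps+2\sqrt2\,L\eps.\qedhere
\]
\end{proof}

The second lemma chooses $f$. It is the only place where the induction hypothesis enters.

\begin{lemma}\label{lem:grad}
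Assume $D(k-1)$, and let $\theta>0$. There is $L=L(k,\theta)$ with the following property. For every vector-valued polynomial $G$ on $\R^d$ of degree at most $k-2$ with $\|G\|_2\le1$, there are $D\ge d$, a convex $L$-Lipschitz function $f$ on $\R^D$ with $\|\N f\|_2\le L$, and a linear map $A$ with $\|A\|_{op}\le L$, such that
\[
\|G(y)-A\nabla f(u)\|_2\le\theta ,
\]
where $y$ consists of the first $d$ coordinates of $u$.
\end{lemma}

\begin{proof}
Let $w=(y,y')$ and $p(w)=\ip{y'}{G(y)}$. By $D(k-1)$ there are convex $L'$-Lipschitz functions $f_\pm$ with $\|p-(f_+-f_-)\|_2\le\eta$. Put $g_\pm=P_tf_\pm$. We have $\nabla_{y'}P_tp=e^{-t}P_tG$ and $\|\nabla P_t\phi\|_2\le C_t\|\phi\|_2$ for all $\phi$. Hence
\[
\|G-\nabla_{y'}(g_+-g_-)\|_2\le kt+C_t\eta\le\theta/2,
\]
if we choose $t$ and then $\eta$ small in terms of $k$ and $\theta$. Also $\|\N g_\pm\|_2\le C_tL'$.

Let $u=(w,w_+,w_-)$ consist of three vectors of the same dimension. For an angle $\alpha\in(0,1)$ define
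\[
f(u)=g_+(w\cos\alpha+w_+\sin\alpha)+g_-(w\cos\alpha+w_-\sin\alpha).
\]
This function is convex and $2L'$-Lipschitz, and $\|\N f\|_2\le2C_tL'$. Moreover, $\nabla_{w_\pm}f/\sin\alpha=(\nabla g_\pm)(w\cos\alpha+w_\pm\sin\alpha)$. The Hermite expansion and the inequality $2(1-\cos^j\alpha)\le j\alpha^2$ show that this vector is within $\alpha\|\N g_\pm\|_2$ of $\nabla g_\pm(w)$ in $L^2$. Choose $\alpha$ so that $\alpha C_tL'\le\theta/4$. Finally let $A\nabla f$ be the $y'$ component of $(\nabla_{w_+}f-\nabla_{w_-}f)/\sin\alpha$.
\end{proof}

Lemma \ref{lem:grad} deals with maps of degree $k-2$, whereas $F$ will have degree $k-1$. The third lemma closes this gap by a suitable choice of $F$. Consider a finite partition into convex cells of a Gaussian space that has $y\in\R^d$ among its coordinates. With $\omega$ the cell, write
\[
V(G)=\big\|G(y)-\E[G(y)\mid\omega]\big\|_2 .
\]

\begin{lemma}\label{lem:F}
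Let $k\ge3$, and let $p=\ip T{H_k}$ with $T$ symmetric and $\|T\|\le1$. There are polynomial maps $F:\R^d\to\R^d$ and $G$, of degrees at most $k-1$ and $k-2$, with $\|F\|_2,\|G\|_2\le C_k$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\E[\ip z{F(y)}\mid x]=2^{-k/2}p(x)/k$, where $y,z$ are independent and $x=(y+z)/\sqrt2$;
\item $V(F)\le C_k\big(V(G)^{1/2}+V(G)\big)$ for every finite partition into convex cells.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $T$ as a matrix $(T_{aI})$ with rows $a\le d$ and columns $I=(i_1,\dots,i_{k-1})$. After a rotation, $TT^\top=Q^2$ with $Q$ diagonal and $\|Q\|\le1$. Coordinates with $Q_{aa}=0$ do not occur in $p$ and may be discarded. Put $\lambda_a=Q_{aa}^{-2}$ and $\Lambda_I=\lambda_{i_1}+\dots+\lambda_{i_{k-1}}$. Define
\[
S_{aI}=\frac{\lambda_a}{\lambda_a+\Lambda_I}\,T_{aI},\qquad F_a(y)=\sum_IS_{aI}\,H_{k-1}(y)_I,\qquad G=(Qy,\nabla F,\dots,\nabla^{k-2}F).
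\]
Since $\|S\|\le1$, the norms of $F$ and $G$ are bounded by $C_k$. The generating function of the $H_k$ shows that $\E[\ip z{F(y)}\mid x]=2^{-k/2}\ip S{H_k(x)}$. The symmetrization of $S$ is $T/k$, and so (i) holds.

\smallskip
\emph{Step 1: a bound on the top chaos.} Let $M(y)$ be the component of the matrix $\nabla F^\top\nabla F$ in the chaos of order $2k-4$. Explicitly,
\[
M_{ij}(y)=(k-1)^2\sum_{a,I',J'}S_{a,(i,I')}\,S_{a,(j,J')}\,H_{2k-4}(y)_{(I',J')}.
\]
Put $\widetilde S_{aI}=\lambda_{i_1}^{1/2}S_{aI}$. Then
\[
\|Q^{-1}M\|_2\le C_k\|\widetilde S^\top S\|\le C_k\|\widetilde S\|_{op}.
\]
The matrix $U=Q^{-1}T$ has orthonormal rows, and
\[
\widetilde S_{aI}=U_{aI}\,\frac{(\lambda_a\lambda_{i_1})^{1/2}}{\lambda_a+\Lambda_I}=\int_0^\infty\big(\lambda_a^{1/2}e^{-t\lambda_a}\big)\,U_{aI}\,\big(\lambda_{i_1}^{1/2}e^{-t\Lambda_I}\big)\,dt .
\]
The square of each factor in parentheses has integral at most $1/2$, because $\lambda_{i_1}\le\Lambda_I$. Pairing with unit vectors on both sides and using the Cauchy--Schwarz inequality gives $\|\widetilde S\|_{op}\le1/2$. Thus
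\begin{equation}\label{eq:top}
\|Q^{-1}M\|_2\le C_k .
\end{equation}

\emph{Step 2: linearization on the cells.} The Gaussian measure conditioned on a convex set satisfies the Poincar\'e inequality with constant one \cite{BL}. In particular, the eigenvalues of $\Sigma=\operatorname{Cov}(y\mid\omega)$ lie in $[0,1]$. For a polynomial map $\Phi$, put
\[
W(\Phi)=\|\nabla\Phi(y)\,\Sigma^{1/2}\|_2,\qquad J=\E[\nabla\Phi\mid\omega].
\]
The Poincar\'e inequality, applied to $\Phi-Jy$ on each cell, shows that $V(\Phi)$ differs from $\|J\Sigma^{1/2}\|_2$ by at most $V(\nabla\Phi)$. The same is true of $W(\Phi)$, by the triangle inequality. Therefore
\begin{equation}\label{eq:VW}
|V(\Phi)-W(\Phi)|\le2V(\nabla\Phi).
\end{equation}

\emph{Step 3: reduction of the degree.} The functions $e_a(y)=e^{\ip ay-\|a\|^2/2}$ satisfy
\[
e_{a+b}=e^{-\ip ab}e_ae_b=\sum_{j\ge0}\frac{(-1)^j}{j!}\ip{\nabla^je_a}{\nabla^je_b}.
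\]
Comparing coefficients, we see that for $\phi$ in the $l$th chaos, the component of $\phi^2$ in the chaos of order $2l$ is $\sum_{j=0}^l(-1)^j\|\nabla^j\phi\|^2/j!$. Apply this to the derivative of $F_a$ in a direction $h$. Sum over $a$, sum over the columns $h$ of $\Sigma^{1/2}$, and take expectations. This gives
\[
\E\ip\Sigma{M(y)}=\sum_{j=0}^{k-2}\frac{(-1)^j}{j!}\,W(\nabla^jF)^2 .
\]
By \eqref{eq:top}, the left side is at most
\[
\|Q\Sigma\|_2\,\|Q^{-1}M\|_2\le C_k\big(\E\tr(Q\Sigma Q)\big)^{1/2}=C_kV(Qy)\le C_kV(G).
\]
Since $\nabla^{k-1}F$ is constant, \eqref{eq:VW} gives $W(\nabla^jF)\le3V(G)$ for $1\le j\le k-2$. Hence $W(F)^2\le C_k(V(G)+V(G)^2)$. One more application of \eqref{eq:VW} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dc}]
Affine functions are convex, so $D(1)$ holds. For $D(2)$, after splitting a symmetric matrix into its positive and negative parts, it is enough to treat $x^\top Ax$ with $A$ positive semidefinite and $\|A\|\le1$. The function
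\[
f(x)=\sup\{2\ip{Aw}x-w^\top Aw:\ \|Aw\|\le R\}
\]
is convex and $2R$-Lipschitz, and equals $x^\top Ax$ when $\|Ax\|\le R$. Hence $\|\nabla f-2Ax\|_2\le C/R$. By the Poincar\'e inequality, $f$ is within $C/R$ of $x^\top Ax$ up to an additive constant. This proves $D(2)$.

Let $k\ge3$ and assume $D(k-1)$. It is enough to treat $p$ as in Lemma \ref{lem:F}. Take $F$ and $G$ from that lemma. Put $F^R=F\mathbf 1\{\|F\|\le R\}$, so that $\|F-F^R\|_2\le C_k/R$. Apply Lemma \ref{lem:grad} to $G/C_k$ to obtain $f$, $A$ and $L=L(k,\theta)$. Then apply Lemma \ref{lem:cells} to $f$ and $F^R/R$ to obtain $q$ and its cells. Since $A\nabla_uq$ is constant on each cell,
\[
V(G)\le C_k\big(\theta+L\sqrt{5L\eps}\big).
\]
Let $\widetilde q=Rq/\eps$, so that $\nabla_z\widetilde q=\E[F^R\mid\omega]$. Given $\eta>0$, choose $R$, then $\theta$, then $\eps$, depending only on $k$ and $\eta$, so that by Lemma \ref{lem:F}(ii)
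\[
\|\nabla_z\widetilde q-F\|_2\le\|F-F^R\|_2+V(F)\le\eta .
\]
The Poincar\'e inequality in $z$ now yields
\[
\big\|\widetilde q-\E[\widetilde q\mid u]-\ip z{F(y)}\big\|_2\le\eta .
\]
Both $\widetilde q$ and $\E[\widetilde q\mid u]$ are convex, with Lipschitz constant at most $R(L+1)/\eps$. Conditional expectation given $x=(y+z)/\sqrt2$ preserves these two properties and contracts $L^2$. By Lemma \ref{lem:F}(i), $p$ is within $k2^{k/2}\eta$ of a difference of two convex functions whose Lipschitz constants depend only on $k$ and $\eta$. This proves $D(k)$, and the theorem follows.
\end{proof}

\section{Convex sets}\label{sec:sets}

In this section we pass from convex functions to convex sets. Write $[t]$ for the point of $[-1,1]$ nearest to $t$.

\begin{lemma}\label{lem:step}
For $B,\eta>0$ there is $N=N(B,\eta)$ with the following property. If $|g|\le1$ and $\|\nabla g\|_2\le B$, then there is a finite sum $\phi=\sum_jc_j\mathbf 1_{A_j}$, with closed convex sets $A_j$, such that $|\phi|\le1$, $\sum_j|c_j|\le N$ and $\|g-\phi\|_2\le5\eta$.
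\end{lemma}

\begin{proof}
Theorem \ref{thm:dc} gives convex $L$-Lipschitz functions $f_\pm$, with $L=L(B,\eta)$, such that $\|g-[f_+-f_-]\|_2\le\eta$. Since $\Var f_\pm\le L^2$, the point $(f_+,f_-)$ lies in a fixed square of side $2L/\eta$, except with probability $2\eta^2$. Divide this square into half-open squares of side at most $\eta$. When $(f_+,f_-)$ lies in a small square with upper right corner $(a,b)$, put $\phi=[a-b]$. Elsewhere put $\phi=0$. Then $\|g-\phi\|_2\le(3+\sqrt2)\eta$. The indicator of each small square is a signed sum of the indicators of four convex sets of the form $\{f_+\le a,\ f_-\le b\}$.
\end{proof}

\begin{theorem}\label{thm:poly}
For every $k$ there is $c_k>0$ such that, for every $d$ and every polynomial $p$ on $\R^d$ of degree at most $k$,
\[
c_k\|p\|_2\le\sup_{A\in\A^{con}}\Big|\int_Ap\,d\gamma\Big|\le\|p\|_2 .
\]
\end{theorem}

\begin{proof}
The upper bound is clear. Let $\|p\|_2=1$ and $g=[p]$, so that $\|\nabla g\|_2\le\sqrt k$. By the Paley--Zygmund inequality,
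\[
\E[pg]\ge\tfrac14\PP(|p|\ge\tfrac12)\ge a_k:=9^{-k}/8 .
\]
Apply Lemma \ref{lem:step} with $\eta=a_k/10$. Then $\E[p\phi]\ge a_k/2$, so $|\int_{A_j}p\,d\gamma|\ge a_k/(2N)$ for some $j$.
\end{proof}

The next theorem requires no sum structure. The quantity $4\|\nabla h\|_2^2$ is the Fisher information of $h^2\gamma$ relative to $\gamma$.

\begin{theorem}\label{thm:fisher}
Let $\mu_n=h_n^2\gamma$ be probability measures on $\R^{d_n}$, with $h_n\ge0$ and $\sup_n\|\nabla h_n\|_2<\infty$. The dimensions $d_n$ are arbitrary. Then $\sup_{A\in\A^{con}}|\mu_n(A)-\gamma(A)|\to0$ if and only if $d_{TV}(\mu_n,\gamma)\to0$.
\end{theorem}

\begin{proof}
Drop the index $n$. Let $\rho$ be the supremum over convex sets, and put $\tau=\E|h^2-1|=2d_{TV}(\mu,\gamma)$ and $g=[h-1]$. On the set where $|h-1|\le\tau/6$ we have $|h^2-1|\le\tau/2$. Hence
\[
\int g\,d(\mu-\gamma)=\E\big[|h^2-1|\min\{1,|h-1|\}\big]\ge\tau^2/12 .
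\]
The Gaussian logarithmic Sobolev inequality $\E[h^2\log h^2]\le2\|\nabla h\|_2^2$ gives $\E[h^2;h^2>K]\le C/\log K$ for $K>1$, uniformly in $n$. Replacing $g$ by the function $\phi$ of Lemma \ref{lem:step}, we get
\[
\tau^2/12\le N\rho+5(K+1)\eta+2C/\log K .
\]
If $\rho\to0$, let $n\to\infty$, then $\eta\to0$, then $K\to\infty$, to obtain $\tau\to0$. The converse is trivial.
\end{proof}

\section{Sums of independent vectors}\label{sec:sums}

In this section we return to $T_n$. Fix $B\ge1$ and an integer $m\ge3$. Let $C_P$ be the least constant such that $\Var g(X_1)\le C_P\E\|\nabla g(X_1)\|^2$ for all smooth $g$. We assume one of the following conditions.
\begin{enumerate}
\item[(C1)] $m=4$, $d=o(n)$, and $\|X_1\|^2\le Bn$ almost surely.
\item[(C2)] $d\,C_P^m=o(n^{m-1})$.
\end{enumerate}
If $d\le n^a$ and $C_P\le n^{1-\eps}$, then (C2) holds for any $m>(1+a)/\eps$. For the sufficiency part we shall also use a bound on the Fisher information matrix.
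\begin{enumerate}
\item[(S)] There is a function $\psi$ with $\|\E\psi(X_1)\psi(X_1)^\top\|_{op}\le B$ such that $\E\nabla g(X_1)=\E[g(X_1)\psi(X_1)]$ for all bounded smooth $g$ with bounded derivatives.
\end{enumerate}
For example, a density $e^{-U}$ for which the eigenvalues of $\nabla^2U$ lie in $[1/B,B]$ satisfies (S) and has $C_P\le B$.

Let $K_k=n^{1-k/2}\kappa_k$ be the $k$th cumulant tensor of $T_n$. Put
\[
\beta=\sum_{k=3}^m\|K_k\|,\qquad W_s=sT_n+\sqrt{1-s^2}\,Z .
\]
Under (C1), with $X=X_1$ and $X'$ an independent copy,
\begin{equation}\label{eq:K34}
\|K_3\|^2=\frac{\E\ip X{X'}^3}n,\qquad\|K_4\|=\frac{(\E\ip X{X'}^4)^{1/2}}n+O\Big(\frac dn\Big),
\end{equation}
because $\kappa_4=\E X^{\otimes4}-\E Z^{\otimes4}$ and $\|\E Z^{\otimes4}\|\le3d$. So in that case the condition $\beta\to0$ involves only the law of one inner product.

\begin{theorem}\label{thm:clt}
Assume (C1) or (C2).
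\begin{enumerate}[label=(\roman*)]
\item There is $c=c(m,B)>0$ such that $\rho_{n,\A^{con}}\ge c\min\{1,\beta\}-o(1)$.
\item For each fixed $s<1$, $d_{TV}(W_s,Z)\le C(m,B,s)\beta+o(1)$.
\item If (S) also holds, then $\rho_{n,\A^{all}}\le C(m,B)\beta+o(1)$.
\end{enumerate}
Thus the CLT over convex sets implies $\beta\to0$. Under (S),
\[
\rho_{n,\A^{con}}\to0\iff\rho_{n,\A^{all}}\to0\iff\beta\to0 .
\]
\end{theorem}

\begin{proof}
Let $f$ be smooth and compactly supported, with $|f|\le1$, and put $\varphi(s)=\E f(W_s)$. We work on an interval $0\le s\le s_1$, where $s_1<1$ is fixed, or $s_1=1$ if (S) holds. Constants may depend on $m$, $B$ and $s_1$. All error terms are uniform in $s$ and $f$. Write $\xi=X_1/\sqrt n$ and $g(x)=\E f(x+W_s-s\xi)$. Gaussian integration by parts gives
\begin{equation}\label{eq:der}
\varphi'(s)=n\,\E\ip\xi{\nabla g(s\xi)}-s\,\E\Delta f(W_s),\qquad\E\nabla^kg(s\xi)=\E\nabla^kf(W_s).
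\end{equation}

\emph{Step 1: derivatives of $g$.} We claim that
\begin{equation}\label{eq:smooth}
\sup_x\|\nabla^kg(x)\|\le(Ck)^{k/2},\qquad1\le k\le n/4 .
\end{equation}
Split off $k$ independent blocks from $W_s-s\xi$. If $s_1<1$ or $s^2\le1/2$, take $k$ Gaussian vectors of covariance $(1-s^2)I_d/k$. Otherwise take $k$ groups of at least $n/(2k)$ summands each. Integrating by parts once in each block gives
\[
\nabla^kg(x)=\E[f(x+W_s-s\xi)\,\psi_1\otimes\dots\otimes\psi_k],
\]
where the $\psi_j$ are independent and $\|\E\psi_j\psi_j^\top\|_{op}\le Ck$. For a group of summands, $\psi_j$ is the average of the centered vectors $\sqrt n\,\psi(X_i)/s$ over the group. By independence, $\E\ip A{\psi_1\otimes\dots\otimes\psi_k}^2\le(Ck)^k\|A\|^2$ for every tensor $A$. This proves \eqref{eq:smooth}.

\smallskip
\emph{Step 2: a cumulant expansion.} We claim that
\begin{equation}\label{eq:exp}
\varphi'(s)=\sum_{k=3}^m\frac{s^{k-1}}{(k-1)!}\ip{K_k}{\E\nabla^kf(W_s)}+O(s^m\beta)+o(1).
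\end{equation}

First assume (C1). We have $\|\E\xi^{\otimes k}\|^2=\E\ip\xi{\xi'}^k$, where $\xi'$ is an independent copy, and $|\ip\xi{\xi'}|\le B$. Therefore
\begin{equation}\label{eq:mom}
n\|\E\xi^{\otimes k}\|\le C^k\sqrt d\quad(k\ge2),\qquad n\|\E\xi^{\otimes k}\|\le C^k(\beta+d/n)\quad(k\ge4).
\end{equation}
We use Taylor expansions at $0$ of order $l=\lceil\log n\rceil$. By \eqref{eq:smooth}, their remainders are $O(C^ll^{-l/2})$, which is smaller than any fixed power of $1/n$. Thus
\[
n\,\E\ip\xi{\nabla g(s\xi)}=\sum_{k=2}^l\frac{s^{k-1}}{(k-1)!}\ip{n\E\xi^{\otimes k}}{\nabla^kg(0)}+o(1).
\]
By \eqref{eq:smooth} and \eqref{eq:mom}, the terms with $k\ge5$ contribute $O(s^4\beta)+o(1)$. For $k\le4$, the same two bounds and $\E\xi=0$ give
\[
\|\E\nabla^kg(s\xi)-\nabla^kg(0)\|\le C\sqrt d/n .
\]
So in these terms $\nabla^kg(0)$ may be replaced by $\E\nabla^kf(W_s)$, at a cost $O(d/n)$. The term $k=2$ then cancels the Laplacian in \eqref{eq:der}. Finally $n\E\xi^{\otimes3}=K_3$ and $\|n\E\xi^{\otimes4}-K_4\|\le3d/n$. This proves \eqref{eq:exp}.

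Now assume (C2). We use the iterated Stein kernels of \cite{CFP,Fa}. Let $\tau$ be a square integrable tensor-valued function of $X_1$. By the Poincar\'e inequality and the Riesz representation theorem, there is a function $\tau'$ with $\|\tau'\|_2\le C_P^{1/2}\|\tau\|_2$ such that
\[
\E\ip{\tau-\E\tau}{\Phi(X_1)}=\E\ip{\tau'}{\nabla\Phi(X_1)}
\]
for all smooth $\Phi$ with bounded derivatives. Start from $\tau_1=X_1$ and put $\tau_{k+1}=\tau_k'$. For smooth $h$ with bounded derivatives,
\[
\E\ip{X_1}{\nabla h(X_1)}=\sum_{k=2}^m\ip{\E\tau_k}{\E\nabla^kh(X_1)}+\E\ip{\tau_{m+1}}{\nabla^{m+1}h(X_1)},
\]
and $\|\tau_{m+1}\|_2^2\le dC_P^m$. Taking $h(x)=e^{i\ip ax}$ and expanding at $a=0$ shows that the symmetrization of $\E\tau_k$ is $\kappa_k/(k-1)!$. Now take $h(x)=g(sx/\sqrt n)$ and multiply by $n/s$. The term $k=2$ again cancels the Laplacian in \eqref{eq:der}. By \eqref{eq:smooth}, the remainder is $O((dC_P^m/n^{m-1})^{1/2})=o(1)$. So \eqref{eq:exp} holds in this case too.

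\smallskip
\emph{Step 3: upper bounds.} Put $b(s)=\sum_{k=3}^ms^k\|K_k\|$, and note that $s^{m+1}\beta\le s\,b(s)$. Integrate \eqref{eq:exp}, use \eqref{eq:smooth}, and take the supremum over $f$. This gives
\begin{equation}\label{eq:tv}
d_{TV}(W_s,Z)\le Cb(s)+o(1),
\end{equation}
which proves (ii) and (iii).

\smallskip
\emph{Step 4: the lower bound.} Take $s_1=1/\sqrt2$, so that (S) is not needed. Let $s\le1/2$ satisfy $b(s)\le1$. For $t\le s$, the vector $W_t$ has the law of $(W_{\sqrt2t}+Z')/\sqrt2$, where $Z'$ is an independent standard Gaussian vector. As in Step 1, the function
\[
x\mapsto\big\langle K_k,\E\,(\nabla^kf)\big((x+Z')/\sqrt2\big)\big\rangle
\]
is bounded by $C\|K_k\|$. Hence \eqref{eq:tv} gives
\[
\big|\ip{K_k}{\E\nabla^kf(W_t)-\E\nabla^kf(Z)}\big|\le C\|K_k\|\,\big(b(s)+o(1)\big).
\]
Insert this in \eqref{eq:exp}, integrate, and use $\E\nabla^kf(Z)=\E[f(Z)H_k(Z)]$. With $p=\sum_{k=3}^ms^k\ip{K_k}{H_k}/k!$ we obtain
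\[
\Big|\E f(W_s)-\E f(Z)-\int fp\,d\gamma\Big|\le Cb(s)\big(b(s)+s\big)+o(1).
\]
This is a bound on the total variation norm of a signed measure, so it also holds for indicators of Borel sets.

The polynomial $p$ has degree at most $m$, and $\|p\|_2\ge c\,b(s)$. Moreover, conditioning on the Gaussian part of $W_s$ shows that $|\PP(W_s\in A)-\gamma(A)|\le\rho_{n,\A^{con}}$ for every convex $A$. By Theorem \ref{thm:poly},
\[
\rho_{n,\A^{con}}\ge b(s)\big(c'-Cb(s)-Cs\big)-o(1),
\]
where $c'>0$ depends only on $m$. Fix $s_0=\min\{1/2,\,c'/(4C)\}$. Let $s$ be the largest number in $(0,s_0]$ with $b(s)\le s_0$. Then the factor in parentheses is at least $c'/2$, and $b(s)\ge\min\{s_0,\,s_0^m\beta\}$. This proves (i).
\end{proof}

\section{Lattices}\label{sec:lat}

In this section we show that (S) cannot be omitted from the equivalence in Theorem \ref{thm:clt}. Lattice supports were used to obstruct Gaussian approximation in \cite{Zhai,CD}. Here the obstruction is invisible to the criterion $\beta\to0$. We combine tensor powers of the lattice $E_7^*$ with a covering argument in the manner of Elekes \cite{El}.

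\begin{theorem}\label{thm:lattice}
Let $d=7^r$ and $n=11^r$, with $r\to\infty$. There are symmetric isotropic laws with $\|X_1\|=\sqrt d$ for which (C1) holds and $\beta\to0$, but $\rho_{n,\A^{con}}\to1$.
\end{theorem}

\begin{proof}
Let $\mathbf 1=(1,\dots,1)\in\R^8$. In the seven-dimensional space $\mathbf 1^\perp$, let $v$ be uniform on the $56$ unit vectors
\[
\pm\sqrt{2/3}\,\big(e_i+e_j-\tfrac14\mathbf 1\big),\qquad1\le i<j\le8 .
\]
Two of these that are not proportional have inner product $\pm1/3$. So, for an independent copy $v'$, we have $\E\ip v{v'}^2=1/7$ and $\E\ip v{v'}^4=1/21$. The first identity forces $\E vv^\top=I_7/7$.

Let $X_1=\sqrt d\,v_1\otimes\dots\otimes v_r$, with independent copies $v_j$ of $v$. This vector is symmetric and isotropic, and (C1) holds. We have $K_3=0$ and $\E\ip X{X'}^4=(343/3)^r$. Since $343/3<11^2$, \eqref{eq:K34} gives $\beta\to0$.

The lattice $D_8$ of integer vectors with even sum has covolume $2$, and $\mathbf 1$ is a primitive vector in it. So its projection onto $\mathbf 1^\perp$ has covolume $2/\sqrt8$. This projection, multiplied by $\sqrt{2/3}$, is a lattice $\Lambda$ that contains $v$. Its covolume is $h^7$, where $h^2=\frac23\,2^{-1/7}$. Hence $T_n$ lies in the lattice $\Lambda_n=\sqrt{d/n}\,\Lambda^{\otimes r}$, which has covolume $h_n^d$ with $h_n^2=h^{2r}d/n$. As $7^{3/2}h^2>11.18$,
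\begin{equation}\label{eq:mesh}
h_n^2\sqrt d=\big(7^{3/2}h^2/11\big)^r\to\infty .
\end{equation}
The lattice $\Lambda_n$ contains $d$ linearly independent vectors of length at most one. So each Voronoi cell lies within distance $\sqrt d/2$ of its lattice point. Comparing volumes, we see that $\Lambda_n$ has at most $(C/h_n)^d$ points of norm at most $2\sqrt d$.

Fix $t>0$, and let $A$ be the convex hull of the points $a\in\Lambda_n$ with $\|a\|^2\le d+t\sqrt d$. Both $\|T_n\|^2$ and $\|Z\|^2$ have mean $d$ and variance at most $2d$. Therefore $\PP(T_n\in A)\ge1-2/t^2$.

Suppose that $x\in A$ and $\|x\|^2\ge d-t\sqrt d$. One of the points $a$ satisfies $\ip{a-x}x\ge0$, and then
\[
\|a-x\|^2\le\|a\|^2-\|x\|^2\le2t\sqrt d .
\]
A ball of radius $\varrho$ has Gaussian measure at most $(C\varrho/\sqrt d)^d$. Consequently, for large $r$,
\[
\gamma(A)\le\frac2{t^2}+\Big(\frac{C\sqrt t}{h_nd^{1/4}}\Big)^d .
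\]
The last term tends to zero by \eqref{eq:mesh}. Thus $\liminf\rho_{n,\A^{con}}\ge1-4/t^2$ for every $t$, and the proof is complete.
\end{proof}

\section{Discussions}\label{sec:dis}

Theorem \ref{thm:clt} attaches to each law the sample size
\[
n_*=\max_{3\le k\le m}\|\kappa_k\|^{2/(k-2)} .
\]
Under (C1) or (C2), the CLT over convex sets needs $n_*=o(n)$. Under (S) this condition is also enough, even for the CLT over all Borel sets. For such smooth laws, restricting to convex sets does not allow the dimension to grow any faster.

Individual lower bounds now reduce to moment calculations. For the uniform law on the vertices of a regular simplex, $\E\ip X{X'}^3=d(d-1)$. Within the range $d=o(n)$ of (C1), this recovers the necessity of $d=o(\sqrt n)$ shown in \cite{Zh}. For the uniform law on $\{\pm\sqrt d\,e_j\}$ we have $\E\ip X{X'}^4=d^3$, so in the same range $d=o(n^{2/3})$ is necessary.

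Under (C2), a cumulant of any order can be the decisive one. Take independent coordinates from a fixed standardized law with finite Poincar\'e constant and finite Fisher information. Suppose its first nonzero cumulant beyond the variance has order $k$. Then, among polynomially growing dimensions, the CLT over convex sets holds exactly when $d=o(n^{k-2})$. The theorem applies in the same way when the coordinates are dependent and the cumulant tensors have no special structure.

There are three limitations. First, the constants $c_k$ produced by our induction decay very quickly with $k$, and we have not tried to optimize them. Second, bounded coordinate fourth moments alone do not imply (C1) or (C2), so Theorem \ref{thm:clt} does not cover every law in the setting of \cite{CD}. Third, without (S) we obtain only a necessary condition. By Theorem \ref{thm:lattice}, a complete criterion for discrete laws must involve more than $\beta$. In that example $T_n$ becomes Gaussian in total variation after adding Gaussian noise of any fixed variance, although a single convex set separates $T_n$ itself from $Z$.

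Log-concave laws have no lattice structure, but they need not satisfy (S). We expect, but have not proved, the following:
\begin{quote}
``For isotropic log-concave summands with $d$ bounded by a power of $n$, the CLT over convex sets holds if and only if $\|\kappa_k\|^2=o(n^{k-2})$ for every $k\ge3$.''
\end{quote}
The necessity half of this statement follows from Theorem \ref{thm:clt}.

\end{document}
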